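\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newcommand{\sinc}{\operatorname{sinc}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\allowdisplaybreaks

\begin{document}
\title{\textbf{\sc On Optimal Construction of Higher Order Kernels Using Truncated Covariance Functions}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how well a density can be estimated with a kernel given by a Shannon series of $2N+1$ terms. For every even $p$, we construct explicit covariance functions of this form that are integrable kernels of order $p$. At every sample size, their mean integrated square error over a Sobolev class is at most $1+O(N^{-3})$ times Pinsker's bound. When all the coefficients are optimized, the limiting ratio is $1+(4p(p+1)\kappa+o(1))N^{-3}$, where $\kappa>0$ is the value of an extremal problem for band-limited functions. For a sample of size $n$, the number of terms needed to reach Pinsker's bound is of exact order $n^{(p+1)/(6p)}$, and this order of terms also suffices to outperform Pinsker's kernel.
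\end{abstract}

\section{Introduction}

Let $X_1,\ldots,X_n$ be independent observations from a density $f$ on $\mathbb R$. For an even function $K$ and a bandwidth $h>0$, the kernel density estimator is
\[
f_n(x,h)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{x-X_i}{h}\Big).
\]
We measure its accuracy by the mean integrated square error (MISE). When $f$ is smooth, the bias is governed by the moments of $K$. Throughout, $p=2q\ge2$ is an even integer.

\medskip\noindent{\bf Definition 1.} The function $K$ is a kernel of order $p$ if
\begin{enumerate}
\item[(a)] $\int(1+|u|^p)|K(u)|\,du<\infty$ and $\int K(u)\,du=1$,
\item[(b)] $\int u^jK(u)\,du=0$ for $1\le j<p$ and $\int u^pK(u)\,du\ne0$.
\end{enumerate}

Many constructions of such kernels are available; see \citet{GMM} and \citet{WS}. The {\it sinc kernel} and its merits are studied in \citet{GHU}. \citet{Cline} showed that a kernel is admissible for the MISE exactly when its Fourier transform takes values in $[0,1]$, so that an admissible kernel is a covariance function. \citet{DDS} proposed to truncate the Shannon series of a covariance function. They obtained a family of kernels with $p+1$ terms and one free parameter (their Theorem 2), and chose the parameter to minimize the variance term of the limiting MISE (their Theorem 3). This optimization leaves out the bias, and no member of the family satisfies condition (a).

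A complete optimization has to be uniform in $f$, because the bias constant at a fixed density can be made arbitrarily small while the variance stays bounded \citep{MNWA}. The best uniform benchmark is Pinsker's bound for Sobolev classes \citep{Pinsker,EP,Schipper,Dalelane}. It is attained by the kernel with Fourier transform $(1-t^p)_+$. That kernel decays only like $u^{-2}$, so it also fails condition (a), and it is not a finite Shannon series. Finite series that satisfy (a) can be obtained from the maximally flat filters of \citet{Herrmann} and \citet{Daubechies}, which are designed for flatness and not for the MISE. To our knowledge, the best MISE attainable with a given number of terms has not been determined before.

In this article, we optimize over the bandwidth and all coefficients of the truncated series, taking both bias and variance into account. Section 2 constructs explicit covariance functions that are kernels of order $p$. Section 3 bounds their MISE and gives the main result, Theorem 4, which identifies the exact rate and constant of the loss due to truncation. Section 4 lets the number of terms grow with $n$ and finds how many are needed to reach Pinsker's bound. The proofs are collected in the Appendix.

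\section{Construction of a Higher Order Kernel Using a Truncated Series}

Write $G(t)=\int K(u)e^{2\pi itu}du$ and $\sinc(u)=u^{-1}\sin u$. A {\it truncated series} of degree at most $N\ge1$ is a function
\begin{equation}\label{series}
K(u)=\sum_{j=-N}^NK(j)\sinc(\pi(u-j)),\qquad K(-j)=K(j)\in\mathbb R .
\end{equation}
Its Fourier transform is $G=T\,I_{[-1/2,1/2]}$, where $T(t)=\sum_{|j|\le N}K(j)e^{2\pi ijt}$. For an integer $r\ge0$, let $\cK_{N,r}$ be the class of series \eqref{series} such that
\begin{enumerate}
\item $0\le T\le1$,
\item $1-T$ has a zero of order exactly $p$ at $t=0$,
\item $T$ has a zero of order at least $2r$ at $t=1/2$.
\end{enumerate}
By the first condition, $K$ is the covariance function of a second order stationary process with spectral density $G$. The following elementary fact explains the other two.

\medskip\noindent{\bf Theorem 1.} {\it Every $K\in\cK_{N,r}$ satisfies $K(u)=O(|u|^{-2r-1})$. A series \eqref{series} with $0\le T\le1$ is a kernel of order $p$ if and only if it belongs to $\cK_{N,q+1}$.}

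\medskip
The kernels of \citet{DDS} have $N=q$, which forces $T(t)=1-\beta\sin^p(\pi t)$ for a constant $\beta$. This polynomial vanishes to order at most two at $1/2$, whereas a finite absolute moment of order $p$ requires order $p+2$.

\subsection{Higher Order Kernel Using a Random Cut-off}

Pinsker's profile can be written as $1-(\min(|t|,a)/a)^p$. We replace the cut-off $a$ by a random variable, whose law is chosen so that the result is a trigonometric polynomial.

\medskip\noindent{\bf Theorem 2.} {\it Let $w$ be an even polynomial of degree $2d$ that is non-negative on $[0,1]$ and satisfies $w(x)=O(x^p)$ as $x\to0$. Let $Y$ have density proportional to $w(\cos\pi y)\sin\pi y$ on $[0,1/2]$, and define
\begin{equation}\label{cons}
T(t)=1-\Big(\frac{E\min(|t|,Y)}{EY}\Big)^p,\qquad |t|\le1/2 .
\end{equation}
Then $T$ is a trigonometric polynomial of degree $N=q(2d+1)$, and it is non-increasing on $[0,1/2]$. The series \eqref{series} formed from its coefficients belongs to $\cK_{N,q+1}$.}

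\medskip
Our main choice of $w$ uses the Chebyshev polynomial $C_k$, defined by $C_k(\cos\theta)=\cos k\theta$:
\begin{equation}\label{cheb}
w(x)=x^{-6}C_k(x)^{p+6},\qquad k\mbox{ odd},\qquad N=q\{k(p+6)-5\}.
\end{equation}

\section{Mean Integrated Square Error of the Estimator}

Let $\phi_f(t)=\int f(u)e^{2\pi itu}du$. By Plancherel's theorem \citep{WL},
\begin{equation}\label{mise}
MISE(f_n(\cdot,h))=\frac{V}{nh}+\int(1-G(ht))^2|\phi_f(t)|^2dt-\frac1n\int G^2(ht)|\phi_f(t)|^2dt,
\end{equation}
where $V=\int G^2$. The limit in Theorem 3 of \citet{DDS} depends on $f$ only through
\[
B(f)=\int t^{2p}|\phi_f(t)|^2dt=(2\pi)^{-2p}\int (f^{(p)})^2 .
\]
We therefore fix $B>0$ and consider
\[
R_n(K)=\inf_{h>0}\ \sup_{B(f)\le B}MISE(f_n(\cdot,h)).
\]
Pinsker's bound is
\[
P_n=(2p+1)B^{\frac1{2p+1}}\Big(\frac{v}{2pn}\Big)^{\frac{2p}{2p+1}},\qquad v=\int(1-t^p)_+^2\,dt=\frac{4p^2}{(p+1)(2p+1)} .
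\]
The minimax MISE over $\{B(f)\le B\}$, among all estimators, is $(1+o(1))P_n$ (see Theorems 1 and 3 of \citet{Dalelane}). We use this fact only to interpret our results. By dilation, $R_n(K)/P_n$ does not depend on $B$.

Define $a=a(K)$ and $\cE(K)$ by
\[
a^{-p}=\sup_{t\ne0}\frac{|1-G(t)|}{|t|^p},\qquad \cE(K)=\Big(\frac{V}{va}\Big)^{\frac{2p}{2p+1}},
\]
where the supremum is over the continuity points of $G$, and $\cE(K)=\infty$ if $a=0$.

\medskip\noindent{\bf Theorem 3.} {\it
\begin{enumerate}
\item[(a)] Let $G$ be real, even, bounded and square integrable, with finitely many discontinuities. Suppose that $G$ vanishes at infinity and $a>0$. Then $R_n(K)\le\cE(K)P_n$ for every $n$, and $R_n(K)/P_n\to\cE(K)$. The inequality is obtained with the bandwidth $h_n=a\{V/(2panB)\}^{1/(2p+1)}$.
\item[(b)] The kernel of Theorem 2 has $a=EY$ and
\[
\cE(K)\le1+\frac{7p(p+1)}{12}\,E\Big|\frac Y{EY}-1\Big|^3 .
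\]
For the choice \eqref{cheb}, this gives $\cE(K)\le1+CN^{-3}$, with $C$ depending only on $p$.
\item[(c)] For the kernel of Theorem 2 and every fixed $f$ with $B(f)=B$, we have $MISE(f_n(\cdot,h_n))/P_n\to\cE(K)$.
\end{enumerate}}

Part (a) is a standard calculation, included for completeness. Part (c) shows that for our kernels the uniform criterion coincides with the limit at a fixed density, which is the quantity considered by \citet{DDS}.

We now minimize $\cE$. Call a function {\it band-limited to} $[-\tau,\tau]$ if it is continuous, has at most polynomial growth, and its distributional Fourier transform is supported in that interval. Define
\begin{equation}\label{kappa}
\kappa_r=\inf J(F,b),\qquad J(F,b)=\int_{-\infty}^\infty\big\{F^2(x)-(|x|-b)_+^2\big\}dx .
\end{equation}
The infimum is over all {\it admissible pairs}: $b\ge0$, and $F$ is even, band-limited to $[-1,1]$, satisfies $F(x)\ge(|x|-b)_+$ for all $x$, and is $O(x^{2r})$ at the origin. This problem does not involve $p$.

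\medskip\noindent{\bf Theorem 4.} {\it
\begin{enumerate}
\item[(a)] Every series \eqref{series} satisfies $\cE(K)\ge1+cN^{-3}$, with $c>0$ depending only on $p$.
\item[(b)] We have $0<\kappa_0\le\kappa_1\le\cdots$ and $\sup_r\kappa_r<\infty$. For every even $p$ and every $r\ge0$,
\[
\lim_{N\to\infty}N^3\Big\{\inf_{K\in\cK_{N,r}}\cE(K)-1\Big\}=4p(p+1)\,\kappa_r .
\]
\end{enumerate}}

Taking $r=q+1$ gives the optimum among admissible truncated series of order $p$. By part (a), the kernels \eqref{cheb} have the best possible rate, even against series that are neither integrable nor covariance functions. We do not have a closed form for $\kappa_r$.

Problem \eqref{kappa} is a quadratic relative of the Beurling--Selberg majorant problems surveyed by \citet{Vaaler}. Expressing an approximation constant through entire functions goes back to \citet{Bernstein}, and our passage from $F$ to a trigonometric polynomial adapts the periodization of \citet{Lewitan}.

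\section{Finite Sample Performance}

Theorem 4 concerns a fixed kernel as $n\to\infty$. In the next result, the kernel and its degree may depend on $n$. Put $\varepsilon_n=n^{-(p+1)/(2p)}$, and let $K_*$ be Pinsker's kernel.

\medskip\noindent{\bf Theorem 5.} {\it There are positive constants $c,C,n_0,N_0$, depending only on $p$, such that the following hold for $n\ge n_0$.
\begin{enumerate}
\item[(a)] Every series \eqref{series} satisfies $R_n(K)/P_n\ge1+cN^{-3}-C\varepsilon_n$.
\item[(b)] For $N\ge N_0$, there is an explicit $K\in\cK_{N,q+1}$ with $R_n(K)/P_n\le1+CN^{-3}-c\varepsilon_n$.
\item[(c)] $R_n(K_*)/P_n\ge1-C/n$.
\end{enumerate}}

Thus the least degree $N$ at which a truncated series can satisfy $R_n(K)\le P_n$ is of exact order $n^{(p+1)/(6p)}$. For $p=2$, this is $n^{1/4}$. Since $1/n=o(\varepsilon_n)$, a sufficiently large multiple of this degree gives a kernel of order $p$ whose maximal MISE is strictly below that of Pinsker's kernel at any bandwidth, for all large $n$.

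Table 1 lists $\cE(K)$ for some kernels when $p=2$. By Theorem 3, each entry bounds $R_n(K)/P_n$ for every $n$ and is its limit. The entries are rounded evaluations of $V$ and $a$, and involve no simulation.

\begin{table}[h]
\centering
\caption{Limiting ratio of the maximal MISE to Pinsker's bound for $p=2$}
\medskip
\begin{tabular}{lccc}
\hline\hline
Kernel & $N$ & Satisfies Definition 1 & $\cE(K)$\\
\hline
Gaussian & -- & yes & 1.138\\
Epanechnikov & -- & yes & 1.093\\
$T=1-\beta\sin^2\pi t$, least variance ($\beta=4/3$) & 1 & no & 1.106\\
$T=1-\beta\sin^2\pi t$, best $\beta$ & 1 & no & 1.073\\
Theorem 2, $w=x^2$ & 3 & yes & 1.118\\
Theorem 2, $w=x^2(1-x^2)$ & 5 & yes & 1.044\\
Theorem 2, $w=x^2(1-x^2)^2$ & 7 & yes & 1.024\\
\hline
\end{tabular}
\end{table}

\section{Appendix}

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $p$. We write
\[
G_a(t)=(1-(t/a)^p)_+,\qquad \Delta=\frac V{va}-1,
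\]
so that $\int G_a^2=va$ and $\cE=(1+\Delta)^{2p/(2p+1)}$. We fix an even Schwartz probability density $\psi$ that is band-limited to $[-1,1]$.

Three standard facts are used. Bands add under multiplication. A square integrable band-limited function is bounded. If $g=O(x^{-2})$ is band-limited to $[-\tau,\tau]$, then $\sum_{k\in\mathbb Z}g(\cdot-k)$ is a trigonometric polynomial of degree at most $\tau$.

\medskip\noindent{\bf Proof of Theorem 1.} For $|u|>N$,
\[
K(u)=\frac{\sin\pi u}{\pi}\sum_{|j|\le N}\frac{(-1)^jK(j)}{u-j}
=\frac{\sin\pi u}{\pi}\sum_{l\ge0}\frac{T^{(l)}(1/2)}{(2\pi i)^l\,u^{l+1}} .
\]
As $T$ is symmetric about $1/2$, its zero there has even order, say $2m\ge0$. Hence $K(u)$ is a non-zero multiple of $u^{-2m-1}\sin(\pi u)\{1+O(u^{-2})\}$. This gives the decay, and shows that $u^pK(u)$ is integrable exactly when $m\ge q+1$. In that case $T^{(l)}(0)=(2\pi i)^l\int u^lK(u)\,du$ for $l\le p$. The moment conditions then say that $1-T$ has a zero of order exactly $p$ at $0$. \hfill$\Box$

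\medskip\noindent{\bf Proof of Theorem 2.} The function $W(x)=\int_0^xw/\int_0^1w$ is an odd polynomial of degree $2d+1$, and $P(Y>y)=W(\cos\pi y)$ on $[0,1/2]$. Therefore
\[
A(t)=\int_0^tW(\cos\pi y)\,dy
\]
is a linear combination of $\sin((2j+1)\pi t)$, $0\le j\le d$, and equals $E\min(t,Y)$ on $[0,1/2]$. So $A^2$ is an even trigonometric polynomial of period one and degree $2d+1$, and $T=1-(A/EY)^p$ has degree $q(2d+1)$.

On $[0,1/2]$, the function $A$ increases from $0$ to $EY$, and $A(t)=t+O(t^3)$. Since $W(x)=O(x^{p+1})$, we also have $EY-A(t)=O((1/2-t)^{p+2})$. These facts give the monotonicity and the three conditions that define $\cK_{N,q+1}$. \hfill$\Box$

\medskip\noindent{\bf Proof of Theorem 3.} (a) By \eqref{mise}, the MISE is at most $V/(nh)+B(h/a)^{2p}$. The minimum of this expression is $\cE(K)P_n$, attained at $h_n$.

For the converse, consider the densities
\begin{equation}\label{test}
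f(x)=\eta\psi(\eta x)(1+\cos2\pi\tau x),\qquad 0<\eta<\tau/2 .
\end{equation}
Here $\phi_f$ is supported within distance $\eta$ of $\{0,\pm\tau\}$. For large $\tau$, choose $\eta$ so that $B(f)=B$. Then $\eta$ and $\int f^2$ are $O(\tau^{-2p})$, and the part of $B(f)$ coming from $[-\eta,\eta]$ tends to zero as $\tau\to\infty$.

Given $h_0>0$, one fixed large $\tau$ makes the integrated squared bias bounded away from zero for all $h\ge h_0$. So only bandwidths $h\to0$ need be considered. Fix a continuity point $s>0$ of $G$ and take $\tau=s/h$. Then \eqref{mise} gives
\begin{equation}\label{low}
MISE\ge\frac V{nh}+Bh^{2p}\Big\{\frac{(1-G(s))^2}{s^{2p}}-o(1)-O(1/n)\Big\}.
\end{equation}
Minimizing over $h$, letting $n\to\infty$ and then taking the supremum over $s$ proves (a).

(b) Since $A(t)\le t$ and $A(t)/t\to1$, we have $a=EY$. For $t\ge0$, put $u(t)=\min(t,a)-E\min(t,Y)$. This equals $E(t-Y)_+$ for $t\le a$ and $E(Y-t)_+$ for $t\ge a$. On $[0,1/2]$,
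\[
0\le T-G_a\le\frac pa\,u,\qquad G_a(t)\le\frac pa(a-t)_+ .
\]
Direct integration gives
\[
\max u=\tfrac12E|Y-a|,\qquad\int u=\tfrac12E(Y-a)^2,\qquad\int u(t)(a-t)_+dt=\tfrac16E(a-Y)_+^3 .
\]
Hence
\[
V-va=2\int_0^{1/2}\big\{(T-G_a)^2+2G_a(T-G_a)\big\}\le\frac{2p^2}{a^2}\Big(\frac14+\frac13\Big)E|Y-a|^3 .
\]
The stated bound follows from $\cE\le1+2p\Delta/(2p+1)$.

For \eqref{cheb}, the variable $Z=1/2-Y$ has density proportional to
\[
\sin^{p+6}(k\pi z)\cos(\pi z)/\sin^6(\pi z),\qquad 0<z<1/2 .
\]
This function is at most $C\min(k^6,z^{-6})$ everywhere, and at least $ck^6$ on $[1/(6k),1/(3k)]$. Thus $EZ^3\le Ck^{-3}$. It follows that $a\to1/2$ and $E|Y-a|^3\le8EZ^3\le CN^{-3}$.

(c) We have $h^{-2p}(1-G(ht))^2\le(t/a)^{2p}$, with convergence to equality as $h\to0$. Apply dominated convergence to the second term of \eqref{mise}. The third term is $O(1/n)$. \hfill$\Box$

\medskip
The proof of Theorem 4 needs three lemmas.

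\medskip\noindent{\bf Lemma 1.} {\it For $0<a\le1/2$ and every trigonometric polynomial $T$ of degree at most $N$,}
\[
\int_{-1/2}^{1/2}|T-G_a|^2\ge c\,a\min\{(aN)^{-3},1\}.
\]

\noindent{\bf Proof.} The Fourier coefficients of $G_a$ are $c_j=aK_*(aj)$. Integration by parts gives
\[
K_*(u)=-2p(2\pi u)^{-2}\cos(2\pi u)+O(u^{-3}).
\]
Since $\cos\theta$ and $\cos2\theta$ have no common zero, $K_*^2(u)+K_*^2(2u)\ge cu^{-4}$ for $u\ge u_0$, where $u_0$ depends only on $p$. The integral is therefore at least
\[
\frac12\sum_{j>N}(c_j^2+c_{2j}^2)\ge ca^{-2}\sum_{j>\max(N,u_0/a)}j^{-4},
\]
which gives the claim. \hfill$\Box$

\medskip\noindent{\bf Lemma 2.} {\it If $F\ge x_+$ is band-limited to $[-1,1]$ and $J^+(F)=\int(F^2-x_+^2)\,dx$, then $\kappa_r\le2J^+(F)$ for all $r$. There is such an $F$ with $J^+(F)<\infty$.}

\medskip\noindent{\bf Proof.} Let $F_0$ be the convolution of $x_+$ with $\psi$. By Jensen's inequality $F_0\ge x_+$, and the difference decreases rapidly. So $J^+(F_0)<\infty$.

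Now let $J^+(F)<\infty$. Then $F-F_0$ is square integrable and band-limited, so $F-x_+$ is bounded. Put $\rho(x)=\sinc^{2\ell}(\pi\eta x)$, with $\ell=2r+3$ and $\eta>0$, and define
\begin{align*}
F_1&=\rho F+(1-\rho)F_0,\\
F_2(x)&=F_1(x-b)+F_1(-x-b),\\
F_3&=(1-\rho)^rF_2+\{1-(1-\rho)^r\}\,x^{2r+2}/b^{2r+1}.
\end{align*}
We have $0\le F_1-x_+=O(|x|^{-2\ell})$. By convexity,
\[
J^+(F_1)\le J^+(F)+\int(1-\rho)(F_0^2-x_+^2)\,dx,
\]
and the last integral tends to zero with $\eta$. Next, $F_2\ge(|x|-b)_+$, and the decay of $F_1-x_+$ gives $J(F_2,b)\to2J^+(F_1)$ as $b\to\infty$.

The monomial $x^{2r+2}/b^{2r+1}$ also majorizes $(|x|-b)_+$, and hence so does $F_3$. By convexity again,
\[
J(F_3,b)\le J(F_2,b)+rb^{-4r-2}\int\rho(x)x^{4r+4}dx .
\]
The function $F_3$ is even, is $O(x^{2r})$ at zero, and is band-limited to $[-\tau,\tau]$ with $\tau=1+(r+1)\ell\eta$. So $(\tau F_3(\cdot/\tau),\tau b)$ is admissible, with value $\tau^3J(F_3,b)$. Let $b\to\infty$ and then $\eta\to0$. \hfill$\Box$

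\medskip
In Lemma 3 and in the proof of Theorem 4, $G_a$ is extended from $[-1/2,1/2]$ with period one. It then has Lipschitz constant $\sigma=p/a$.

\medskip\noindent{\bf Lemma 3.} {\it Let $1/4\le a\le1/2$, and let $d(t)$ be the distance from $t$ to $\pm a+\mathbb Z$. For all $N\ge C$, there is an even trigonometric polynomial $U$ of degree at most $N/2$ such that}
\[
G_a\le U\le1-c\sin^p\pi t,\qquad U-G_a\le CN^{-1}(1+Nd)^{-4}.
\]

\noindent{\bf Proof.} The periodic function $Q=(1-G_a)/\sin^p\pi t$ is Lipschitz and at least $(2/\pi)^p$. Off $\pm a+\mathbb Z$, its first five derivatives are bounded, uniformly in $a$.

Take an even Schwartz function $\chi$ whose Fourier transform is supported in $[-1/4,1/4]$ and equals one near zero. Let $Q_N$ be the convolution of $Q$ with $N\chi(N\cdot)$. The difference between $Q(t-s)$ and its Taylor polynomial of degree four at $t$ is at most $C|s|^5$ for $|s|<d(t)$, and at most $C(|s|+s^4)$ for all $s$. As the moments of $\chi$ of positive order vanish,
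\[
|Q_N-Q|\le CN^{-5}+C\int_{|s|\ge d}(|s|+s^4)N|\chi(Ns)|\,ds\le CN^{-1}(1+Nd)^{-4}.
\]
Let $\theta$ be the convolution of $(1+|x|)^{-4}$ with $\psi(\cdot/4)$. It lies between two positive multiples of $(1+|x|)^{-4}$. Hence
\[
L(t)=\sum_{k\in\mathbb Z}\{\theta(N(t-a-k))+\theta(N(t+a-k))\}
\]
lies between two positive multiples of $(1+Nd)^{-4}$. Both $Q_N$ and $L$ are even trigonometric polynomials of degree at most $N/4$. The polynomial $U=1-\sin^p(\pi t)\,(Q_N-C_1L/N)$ has the required properties when $C_1$ is a sufficiently large constant. \hfill$\Box$

\medskip\noindent{\bf Proof of Theorem 4.} (a) We may assume $a>0$. Since $G$ vanishes outside $[-1/2,1/2]$, we have $a\le1/2$. By the definition of $a$, we have $T\ge G_a$ on $[-a,a]$. Thus $T^2-G_a^2\ge(T-G_a)^2$ everywhere, and Lemma 1 gives
\begin{equation}\label{delta}
\Delta\ge c\min\{(aN)^{-3},1\}.
\end{equation}
This proves (a).

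(b) The sequence $\kappa_r$ is non-decreasing by definition and bounded by Lemma 2. We show that
\begin{equation}\label{goal}
N^3\inf_{\cK_{N,r}}\Delta\longrightarrow 8p^2\kappa_r/v .
\end{equation}
Multiplying by $2p/(2p+1)$ gives the stated limit, and part (a) then gives $\kappa_0>0$.

\smallskip\noindent{\it Lower bound in \eqref{goal}.} Take kernels in $\cK_{N,r}$ along a subsequence on which $N^3\Delta$ has a finite limit. By \eqref{delta}, $a$ stays bounded away from zero. Passing to a further subsequence, assume that $N(1/2-a)\to b\in[0,\infty]$. Let $t_N=1/2$ if $b<\infty$, and $t_N=-a$ if $b=\infty$. Put
\[
F_N(x)=\frac N\sigma T\Big(t_N+\frac xN\Big),\qquad g_N(x)=\frac N\sigma G_a\Big(t_N+\frac xN\Big).
\]
Then $F_N$ is band-limited to $[-1,1]$, $F_N\ge g_N$ and $0\le g_N\le|x|$. Locally uniformly, $g_N$ converges to $(|x|-b)_+$ if $b<\infty$, and to $x_+$ if $b=\infty$. Integrating over one period,
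\begin{equation}\label{JN}
\int(F_N-g_N)^2\le\int(F_N^2-g_N^2)=\frac{va^3}{p^2}N^3\Delta\le\frac v{8p^2}N^3\Delta .
\end{equation}
So $\int_{\mathbb R}F_N^2(1+x^2)^{-2}dx$ is bounded. Each $F_N$ equals its convolution with a fixed Schwartz function, whence $|F_N^{(j)}(x)|\le C_j(1+x^2)$ with $C_j$ independent of $N$. A subsequence therefore converges locally uniformly, with all derivatives, to a function $F$ that is band-limited to $[-1,1]$.

If $b<\infty$, the pair $(F,b)$ is admissible. Fatou's lemma in \eqref{JN} gives $\kappa_r\le v\lim N^3\Delta/(8p^2)$.

If $b=\infty$, then $F\ge x_+$. For any fixed $M$, the neighbourhoods of radius $M/N$ of $a$ and $-a$ are eventually disjoint modulo one, and they contribute equally to \eqref{JN}. Fatou's lemma gives $2J^+(F)\le v\lim N^3\Delta/(8p^2)$, and Lemma 2 yields the same conclusion.

\smallskip\noindent{\it Upper bound in \eqref{goal}.} Fix an admissible pair with $J(F,b)<\infty$. As in Lemma 2, $F-(|x|-b)_+$ is bounded. From now on, $C$ may also depend on $F$, $b$ and $r$. Put $\ell=q+r+3$, fix $\eta>0$ with $(r+1)\ell\eta<1/2$, and let
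\[
m=2\lfloor\eta N/2\rfloor,\qquad N'=N-(r+1)\ell m,\qquad a=\frac12-\frac b{N'},\qquad\sigma=\frac pa .
\]
Write $t=1/2+y$ and define
\[
\rho(y)=\sinc^{2\ell}(\pi my),\qquad \Pi(y)=\sum_{k}\rho(y-k),\qquad\omega(y)=\rho(y)\sum_{j=0}^r(1-\Pi(y))^j .
\]
Since $\sum_j\sinc^2(\pi(x-j))=1$, we have $0\le\Pi\le1$ and $\Pi(0)=1$. Moreover, $\sum_k\omega(y-k)=1-(1-\Pi(y))^{r+1}$. With $U$ from Lemma 3 and $\Phi(y)=(\sigma/N')F(N'y)$, set
\begin{equation}\label{glue}
T(t)=(1-\Pi(y))^{r+1}U(t)+\sum_k\omega(y-k)\Phi(y-k).
\end{equation}
This is an even trigonometric polynomial of degree at most $N$, and the weights in \eqref{glue} are non-negative with sum one.

We check that the corresponding series is in $\cK_{N,r}$ for large $N$. For all real $y$,
\[
\Phi(y)\ge\Gamma(y):=\sigma(|y|-b/N')_+\ge G_a(1/2+y).
\]
Hence $T\ge G_a\ge0$. At $y=0$, the first term of \eqref{glue} is $O(y^{2r+2})$, the term $k=0$ is $O(y^{2r})$, and the remaining sum is $O(y^{2\ell})$. So $T$ has the required zero at $1/2$.

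Next, write $T-U=\sum_k\omega(y-k)\{\Phi(y-k)-U(t)\}$. As $m$ is even, $|\sin\pi my|\le m|\sin\pi t|$. The terms with $|y-k|\ge1/(16p)$ therefore have total absolute value at most
\[
Cm^{p+2-2\ell}\sin^{p+2}\pi t=o(1)\sin^{p+2}\pi t .
\]
At most one other term is present, and in it $\Phi(y-k)\le\sigma/(16p)+C/N\le1/2$. Together with Lemma 3, this gives $1-T\ge c\sin^p\pi t$ for large $N$. Since also $1-T\le(t/a)^p$ on $[-1/2,1/2]$, we conclude that $K\in\cK_{N,r}$ and $a(K)\ge a$.

It remains to bound $V$. Applying convexity to \eqref{glue}, and using $\omega\le\min\{1,(r+1)\rho\}$, we get
\[
V-va\le\int_{-1/2}^{1/2}(1-\Pi)(U^2-G_a^2)\,dy+\int_{\mathbb R}(\Phi^2-\Gamma^2)\,dy+(r+1)\int_{\mathbb R}\rho\,(\Gamma^2-G_a^2)\,dy,
\]
where $U$ and $G_a$ are evaluated at $1/2+y$. In the first integral,
\[
1-\Pi\le\min(1,Cm^2y^2),\qquad U^2-G_a^2\le CN^{-2}(1+N|y|)^{-3}.
\]
So it is at most $N^{-3}e(\eta)$, where $e(\eta)=C\int\min(1,\eta^2x^2)(1+|x|)^{-3}dx$ tends to zero with $\eta$. The second integral equals $\sigma^2J(F,b)/N'^3$. The third is $O(m^{-4})$, because $\Gamma^2-G_a^2\le C|y|^3$. As $a\to1/2$, it follows that
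\[
\limsup_{N\to\infty}N^3\Delta\le\frac2v\Big\{\frac{4p^2J(F,b)}{(1-(r+1)\ell\eta)^3}+e(\eta)\Big\}.
\]
Let $\eta\to0$ and take the infimum over $(F,b)$. This proves \eqref{goal}. \hfill$\Box$

\medskip\noindent{\bf Proof of Theorem 5.} Put $\delta=n^{-1/(2p)}$, so that $\varepsilon_n=\delta^{p+1}$. Here $G_a$ again denotes the non-periodic function.

(a) Let $\nu=v/(2p)=\int t^pG_1(t)\,dt$. By dilation we may take $B=\nu/n$, and then $nP_n=v+\nu$. Fix $h$, write $\tilde H(t)=G(ht)$, and put $H=(1-1/n)\tilde H$. The identity
\[
(1-\tilde H)^2-\frac{\tilde H^2}n=\frac{n(1-H)^2-1}{n-1}
\]
and \eqref{mise} give
\begin{equation}\label{red}
n\,MISE\ge\int H^2+n\int(1-H)^2|\phi_f|^2-2\int f^2 .
\end{equation}

\noindent{\it Step 1: a nearly least favourable spectrum.} Let
\[
\eta=\varepsilon_n^{1/2}=o(\delta),\qquad M(t)=\max(|t|,\delta),\qquad S_*=(M^{-p}-1)_+ .
\]
Take a smooth even function $\theta$, supported in $[-1,1]$, with $\sum_j\theta^2(\cdot-j)=1$. Put
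\[
S(t)=\lambda\sum_{|j|\le1/\eta-1}S_*(j\eta)\,\theta^2(t/\eta-j),
\]
where $\lambda$ is chosen so that $\int t^{2p}S=\nu(1-\varepsilon_n)$. The function $S$ vanishes outside $[-1,1]$. On $[-1,1]$ we have $|S/\lambda-S_*|\le C\eta M^{-p-1}$, and $\int t^{2p}S_*=\nu+O(\varepsilon_n)$. Hence $\lambda=1+O(\eta)$, and for large $n$,
\[
|S-S_*|\le C\eta M^{-p-1},\qquad 1+S\ge M^{-p}/2\qquad(|t|\le1).
\]
Write $z=1/(1+S)$. The quantity $1-t^p(1+S_*)$ vanishes for $\delta\le|t|\le1$ and lies in $[0,1]$ for $|t|\le\delta$. Therefore
\[
\int_{-1}^1\frac{(z-t^p)^2}z\,dt=\int_{-1}^1\frac{\{1-t^p(1+S)\}^2}{1+S}\,dt\le C\delta^{p+1}+C\eta^2\int_{-1}^1M^{p-2}dt\le C\varepsilon_n .
\]
For $|t|\le1$, completing the square gives
\begin{align*}
H^2+(1-H)^2S&=G_1^2+t^{2p}S+\frac{(H-G_1+z-t^p)^2-(z-t^p)^2}z\\
&\ge G_1^2+t^{2p}S+\frac12(H-G_1)^2-\frac{2(z-t^p)^2}z .
\end{align*}
For $|t|>1$, the left side equals $(H-G_1)^2$. Consequently,
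\begin{equation}\label{dual}
\int\{H^2+(1-H)^2S\}\ge v+\nu+\frac12\int(H-G_1)^2-C\varepsilon_n .
\end{equation}

\noindent{\it Step 2: densities with this spectrum.} Let $\Theta$ be the inverse Fourier transform of $\theta$. Let $\Psi$ be a multiple of the convolution of $(1+x^2)^{-1}$ with $\psi$, large enough that $\Psi\ge|\Theta|$. Let $\Psi_1\ge0$ have Fourier transform $2(1-|t|/4)_+$. With $A_j=\{\lambda S_*(j\eta)/n\}^{1/2}$, define the non-negative functions
\[
g_1(x)=A_0\eta\Psi_1(\eta x),\qquad g_j(x)=2A_j\eta\{\Psi(\eta x)+\Theta(\eta x)\cos2\pi j\eta x\},\quad2\le j\le1/\eta-1 .
\]
For $j\ge2$, the Fourier transform of $g_j$ has three pieces with non-overlapping supports, centred at $0$ and $\pm j\eta$. Hence $\sum_j|\phi_{g_j}|^2\ge S/n$, with equality for $|t|>4\eta$. Also,
\begin{align*}
\sum_j\int g_j^2&\le C\eta\sum_jA_j^2\le C\delta^{1-p}/n=C\varepsilon_n,\\
\sum_j\int g_j&\le\frac C{\eta\sqrt n}\int_0^1M^{-p/2}dt\le C\delta^{1/2}\log(1/\delta),\\
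\sum_jB(g_j)&\le\nu(1-\varepsilon_n)/n+C\eta^{2p}\varepsilon_n .
\end{align*}
For large $n$, the second sum is less than one. The third is less than $B$, because $\eta^{2p}=o(1/n)$.

Let $\mu=1-\sum_j\int g_j$, and consider the density
\[
f^{[L]}(x)=\sum_jg_j(x-jL)+\mu L^{-1}\psi(x/L).
\]
As $L\to\infty$, the last component tends to zero in $L^2$, and all spectra stay in a fixed compact set. By the Riemann--Lebesgue lemma,
\[
\int\zeta\,|\phi_{f^{[L]}}|^2\to\int\zeta\sum_j|\phi_{g_j}|^2
\]
for every locally bounded measurable $\zeta$. In particular, $B(f^{[L]})\le B$ for large $L$. From \eqref{red} and \eqref{dual} we obtain
\[
n\sup_{B(f)\le B}MISE\ge v+\nu+\frac12\int(H-G_1)^2-C\varepsilon_n .
\]

\noindent{\it Step 3: the cost of truncation.} It remains to show that $\int(H-G_1)^2\ge cN^{-3}$ for every $h$. The integral is at least
\[
h^{-1}\int_{-1/2}^{1/2}\{(1-1/n)T-G_h\}^2 .
\]
For $h\le1/2$, apply Lemma 1 with $a=h$. For $1/2<h\le1$, note that $G_h=1-(2h)^{-p}+(2h)^{-p}G_{1/2}$ on $[-1/2,1/2]$, and apply Lemma 1 with $a=1/2$. For $h>1$, the function $H$ vanishes on $[1/2,1]$, so $\int(H-G_1)^2\ge c$. This proves (a).

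(b) If $N\le4(p+1)/\delta$, then $\varepsilon_n\le\delta^3\le CN^{-3}$. The claim then follows from Theorem 3, using \eqref{cheb} with the largest possible $k$.

Otherwise, let $T_0$ be given by \eqref{cons} and \eqref{cheb}, with the largest degree not exceeding $N/2$. Let $a$ and $V_0$ be its constants. For $N\ge N_0$ we have $a\ge1/4$ and $V_0\le va(1+CN^{-3})$. With $m=\lceil1/\delta\rceil$ and a constant $\gamma\in(0,1]$, put
\[
D(t)=\sin^{p+2}(\pi mt)\Big(\frac{\sin\pi mt}{m\sin\pi t}\Big)^p,\qquad T=T_0\,(1-\gamma\delta^pD).
\]
The polynomial $D$ has degree at most $(p+1)m\le N/2$, takes values in $[0,1]$, and is $O(t^{p+2})$ at zero. So $T$ defines a kernel in $\cK_{N,q+1}$. Since $DT_0^2\ge c$ on $[1/(4m),1/(2m)]$,
\[
V\le V_0-\gamma\delta^p\int_{-1/2}^{1/2}DT_0^2\le V_0-c\gamma\varepsilon_n .
\]
On $[-1/2,1/2]$ we have $t^pD\le C\delta^p$, and hence
\[
(1-T)^2\le\{(t/a)^p+\gamma\delta^pD\}^2\le(t/a)^{2p}+C\gamma/n .
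\]
Fix $\gamma$ so that $C\gamma\le1/4$ in this bound. For $|t|\le a/2$ we have $T\ge1/2$, so the last term is at most $T^2/n$. For $|t|\ge a/2$, it is at most $4^p(t/a)^{2p}/n$. Thus, on the whole line,
\[
(1-G(t))^2-G^2(t)/n\le(1+4^p/n)(t/a)^{2p}.
\]
Inserting this in \eqref{mise} and minimizing over $h$ gives
\[
R_n(K)/P_n\le(1+4^p/n)\{V/(va)\}^{2p/(2p+1)}.
\]
Since $1/n=o(\varepsilon_n)$, this proves (b).

(c) As in the proof of Theorem 3(a), only small $h$ need be considered. Use \eqref{test} with $\tau=1/(2h)$. Then $\phi_f$ is supported in $\{|ht|\le1\}$, where $(1-G_1(ht))^2=(ht)^{2p}$. So \eqref{low} holds with $s=1/2$ and without the $o(1)$ term. Minimizing over $h$ gives $R_n(K_*)\ge(1-C/n)P_n$. \hfill$\Box$

\end{document}
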